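\documentclass[a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\XX}{\mathtt{X}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\suc}{\mathsf{suc}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\nm}{\mathsf{name}}
\newcommand{\nx}{\mathsf{next}}
\newcommand{\same}{\mathsf{eq}}
\newcommand{\diff}{\mathsf{ne}}
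\newcommand{\SFCL}{\mathsf{SFCL}}
\newcommand{\BX}{\mathsf{B}_\XX}
\newcommand{\SFX}{\mathsf{SF}_\XX}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\defs}[1]{\textbf{#1}}

\title{Naming actual powers: a complete calculus for Socially Friendly Coalition Logic with any finite number of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Socially Friendly Coalition Logic ($\SFCL$) describes the actual powers of coalitions: what a joint action guarantees, and what it leaves open. Its axiomatization has been an open problem for three or more agents. For every finite set of agents, we give a finite calculus that is sound and strongly complete over concurrent game frames with arbitrary action sets. We do the same for the seven other classes of frames obtained by dropping seriality, independence of agents, or determinism. The coalitional axioms transcribe the conditions in the two-agent representation theorem of Chen, Ju, and {\AA}gotnes. One further rule, which uses fresh atoms to name the components of a joint action, accounts for everything that those conditions miss. The proof rests on a representation theorem for actual powers that holds in all eight classes, for finite state sets and any finite number of agents. The rule is redundant for two agents. For three or more, no finite set of axiom schemes and truth-preserving schematic rules is complete, even if schemes may have variables for lists of formulas. Weak completeness extends to a language with fixpoint operators that include those of $\mathsf{ATL}$.
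\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Actual powers and Socially Friendly Coalition Logic}

In a concurrent game frame, a joint action of a coalition narrows the next state down to a set of possible outcomes. Such a set is an \emph{actual power} of the coalition, and its supersets are \emph{alpha powers}. Coalition Logic sees only alpha powers. Its completeness proof has two parts: the axioms impose certain conditions on a neighborhood frame, and a representation theorem turns that frame into a game \cite{Pau02,GJT13}.

\emph{Socially Friendly Coalition Logic} ($\SFCL$), introduced by Goranko and Enqvist \cite{GE18}, is the corresponding logic of actual powers. Its formula
\[
[\CC](\phi;\psi_1,\dots,\psi_k)
\]
says that one joint action of $\CC$ guarantees $\phi$ and excludes none of $\psi_1,\dots,\psi_k$. To axiomatize $\SFCL$ is thus to give a complete account of the laws that relate what coalitions enforce to what they leave to others.

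\subsection{Two agents versus three agents}

Chen, Ju, and {\AA}gotnes \cite{CJA26a} characterize the actual powers of two-agent games by four conditions, together with one condition for each of seriality, independence, and determinism. They also show that the four conditions are insufficient for three agents. The following variation on their counterexample indicates what is missing.

\begin{example}[An inspection]
\label{ex:inspection}
Agents $a$ and $b$ each file a number from $\{1,\dots,k\}$, where $k\geq 3$, or abstain. At the same time, an inspector $c$ selects a pair $(j,l)$. If $a$ files $j$ and $b$ files $l$, the inspection returns a verdict: $\same$ if $j=l$, and $\diff$ otherwise. If $a$ files $j$ and $b$ abstains, it returns a record $u_j$. If $b$ files $l$ and $a$ abstains, it returns a record $v_l$. In all other cases it returns the blank outcome $o$.

The coalition $\{a,b\}$ has the actual powers $\{o,\same\}$ and $\{o,\diff\}$, but not $\{o,\same,\diff\}$. Suppose we add this last set to its powers and change nothing else. The conditions of \cite{CJA26a} still hold. Yet no game has the resulting powers, as Section~\ref{sec:orthodox} shows.
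\end{example}

The refutation takes a joint action with the offending outcome set and follows its two components through the coalitions $\{a,c\}$, $\{b,c\}$, and $\{c\}$. It refers repeatedly to \emph{the same action} of an agent. Neither a neighborhood frame nor the language of $\SFCL$ has names for actions. We shall see that this is the only obstacle: the conditions of \cite{CJA26a} suffice over finite state sets, for any finite number of agents, provided that they can be maintained while actions are being named.

\subsection{Earlier representation and completeness results}

Actual powers were studied, under the name \emph{basic powers}, by van Benthem, Bezhanishvili, and Enqvist \cite{BBE19}, who gave a representation theorem and a complete logic for two individual players. Ciardelli \cite{Cia26} obtained such results for any finite number of individual agents, without proper coalitions. The two-agent theorem of \cite{CJA26a,CJA26c} covers all coalitions and all eight classes of general concurrent game frames of Li and Ju \cite{LJ26}. A sequel \cite{CJA26b} treats finitely many agents. It characterizes the four classes without independence by conditions on profiles of powers. For the four classes with independence, which include the standard one, it gives conditions on abstract indices for action profiles and asks for an intrinsic condition.

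An axiomatization of $\SFCL$ was proposed in \cite{GE18}, but its authors have acknowledged a mistake in the completeness proof; see \cite[Section~6]{Cia26}. According to \cite{CJA26a,CJA26b}, Goranko has since proved completeness for two agents \cite{Gor26}, and the general case is open. That problem is one of the stated motivations for the representation theorems of those papers.

\subsection{Our work}

Fix a finite nonempty set of agents and any one of the eight classes. We prove the following.

\begin{enumerate}
\item \emph{Representation} (Theorem~\ref{thm:rep}). An actual neighborhood frame with finitely many states comes from a game frame of the class if and only if it satisfies the conditions of \cite{CJA26a} \emph{hereditarily}. This is an infinite sequence of decidable tests, each stated in terms of powers alone.

\item \emph{Completeness} (Theorem~\ref{thm:complete}). A finite calculus is sound and strongly complete for $\SFCL$ over the class, where action sets may be infinite. The calculus has one rule with a freshness condition. For at most two agents this rule is redundant.

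\item \emph{No finite orthodox calculus} (Theorem~\ref{thm:orthodox}). For three or more agents, no finite set of axiom schemes and truth-preserving schematic rules is complete, even if schemes may contain variables for lists.

\item \emph{Long-term abilities} (Theorem~\ref{thm:mu}). With the usual fixpoint axiom and induction rule, the calculus is weakly complete for a fixpoint extension of $\SFCL$ that contains $\mathsf{ATL}$ \cite{AHK02}.
\end{enumerate}

Rules with fresh atoms go back to Gabbay \cite{Gab81}. The closest precedent for ours is Venema's axiomatization of multi-dimensional $\mathsf{S5}$ through rectangular density \cite{Ven98}, and our construction of independent games borrows the idea of approximating coordinates by shrinking rectangles. That logic, like the related group STIT logic \cite{HS08}, can nest quantifiers over the coordinates of one product. In $\SFCL$ a nested modality moves to the next state, so the commutation axioms of those logics are unavailable. Our tests are in the spirit of the representation games of Hirsch and Hodkinson \cite{HH02}.

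The sections are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} recalls games, neighborhood frames, and $\SFCL$.
\item Section~\ref{sec:rep} proves the representation theorem.
\item Section~\ref{sec:calculus} presents the calculi and proves their completeness.
\item Section~\ref{sec:orthodox} rules out finite orthodox calculi for three or more agents.
\item Section~\ref{sec:mu} adds fixpoint operators, and Section~\ref{sec:conclusion} concludes.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We use the framework of \cite{CJA26a}. All of its conditions concern one state at a time, so we formulate it in terms of local structures. Throughout, $\AG$ is a finite nonempty set of agents, $\CC$ and $\DD$ range over its subsets, and we write $i$ for $\{i\}$.

\subsection{Local games and general concurrent game frames}

\begin{definition}[Local games]
A \defs{local game} $G$ over a nonempty set $W$ consists of nonempty action sets $\AC_i$ for $i\in\AG$ and a function $\out:\prod_{i\in\AG}\AC_i\to\mathcal P(W)$. A \defs{joint action} of $\CC$ is an element $\sigma$ of $\prod_{i\in\CC}\AC_i$. Its outcome set is
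\[
\out(\sigma)=\bigcup\{\out(\rho)\mid \rho\text{ is a joint action of }\AG\text{ and }\rho|_\CC=\sigma\},
\]
and $\sigma$ is \defs{available} if $\out(\sigma)\neq\emptyset$. The game is
\begin{itemize}
\item \defs{serial} ($\mathtt S$) if every coalition has an available joint action;
\item \defs{independent} ($\mathtt I$) if the union of available joint actions of two disjoint coalitions is always available;
\item \defs{deterministic} ($\mathtt D$) if every available joint action of $\AG$ has exactly one outcome.
\end{itemize}
\end{definition}

Let $\ES=\{\epsilon,\mathtt S,\mathtt I,\mathtt D,\mathtt{SI},\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$. For $\XX\in\ES$, a \defs{local $\XX$-game} is a local game with the properties listed in $\XX$. A \defs{general concurrent game $\XX$-frame} consists of a nonempty set $\ST$ of states and, at each state, a local $\XX$-game over $\ST$. The standard concurrent game frames are the $\mathtt{SID}$-frames.

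In \cite{CJA26a} there is a single action set for all agents and states. This makes no difference: take the union of the action sets, and give the empty outcome set to every new joint action of $\AG$.

\subsection{Local frames and the weak conditions}

\begin{definition}[Local frames]
A \defs{local frame} $N$ consists of a nonempty set $W_N$ of points and a family $N_\CC\subseteq\mathcal P(W_N)$ for each $\CC$. The members of $N_\CC$ are the \defs{$\CC$-powers} of $N$. A local game over $W_N$ \defs{induces} $N$ if, for every $\CC$,
\[
N_\CC=\{\out(\sigma)\mid\sigma\text{ is an available joint action of }\CC\}.
\]
\end{definition}

An \defs{actual neighborhood frame} assigns to each state in a set $\ST$ a local frame with point set $\ST$. It \defs{represents} a general concurrent game frame on $\ST$ if, at each state, the local game induces the local frame.

\begin{definition}[Weak $\XX$-frames \cite{CJA26a}]
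A local frame $N$ is a \defs{weak $\XX$-frame} if it satisfies the following four conditions for all $\CC\subseteq\DD$:
\begin{enumerate}
\item \defs{Triviality of the empty coalition:} $N_\emptyset$ has at most one member.
\item \defs{Liveness:} $\emptyset\notin N_\CC$.
\item \defs{Inclusion:} every $\DD$-power is included in a $\CC$-power.
\item \defs{Decomposition:} every $\CC$-power is a union of $\DD$-powers.
\end{enumerate}
It must also satisfy those of the following conditions that are listed in $\XX$:
\begin{itemize}
\item[$\mathtt S$:] every coalition has a power;
\item[$\mathtt I$:] if $\CC\cap\DD=\emptyset$, $X\in N_\CC$, and $Y\in N_\DD$, then $X\cap Y$ includes a $(\CC\cup\DD)$-power;
\item[$\mathtt D$:] every $\AG$-power is a singleton.
\end{itemize}
\end{definition}

\begin{fact}[{\cite[Theorem~4.7]{CJA26c}}]
\label{fact:weak}
Every local $\XX$-game induces a weak $\XX$-frame.
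\end{fact}

By inclusion and decomposition, in a weak $\XX$-frame the set $\bigcup N_\CC$ is the same for all $\CC$. We denote it by $\suc(N)$. Thus every point of $\suc(N)$ lies in a power of every coalition.

\subsection{Language and semantics}

The formulas of $\SFCL$ are built from a countably infinite set of atoms by
\[
\phi::=p\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid[\CC](\phi;\Psi),
\]
where the \defs{list} $\Psi$ is a finite set of formulas. We write $\Psi,\psi$ for $\Psi\cup\{\psi\}$ and $[\CC]\phi$ for $[\CC](\phi;\emptyset)$.

Formulas are evaluated on an actual neighborhood frame with a valuation. The formula $[\CC](\phi;\Psi)$ is true at $s$ if there is a $\CC$-power $X$ at $s$ such that $\phi$ is true throughout $X$ and each $\psi\in\Psi$ is true somewhere in $X$. An \defs{$\XX$-model} is a general concurrent game $\XX$-frame with a valuation, and formulas are evaluated on it through the induced powers. We write $\Gamma\models_\XX\phi$ if $\phi$ is true at every state of every $\XX$-model at which all members of $\Gamma$ are true.

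\section{Representing actual powers over finite state sets}
\label{sec:rep}

We first say what it means to name a power without mentioning actions. We then collect two auxiliary facts and prove the two directions of the representation theorem, which, following \cite{CJA26a}, we call \emph{havingness} and \emph{enoughness}. Fix $\XX\in\ES$. In this section all local frames have finitely many points.

\subsection{Hereditary $\XX$-frames}

\begin{definition}[Refinements]
Let $M$ and $N$ be local frames. A \defs{refinement} $g:M\to N$ is a function $g:W_M\to W_N$ such that $N_\CC=\{g[Y]\mid Y\in M_\CC\}$ for every $\CC$.

\emph{A refinement describes the same powers with more finely distinguished outcomes.}
\end{definition}

Refinements compose. A refinement between weak $\XX$-frames maps $\suc(M)$ onto $\suc(N)$.

\begin{definition}[Boxes, values, and naming]
Let $g:M\to N$ be a refinement.
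\begin{itemize}
\item A set $P\subseteq W_M$ is \defs{controlled} by agent $i$ if every $i$-power of $M$ is included in $P$ or disjoint from $P$.

\emph{Whether the outcome lies in $P$ depends only on what $i$ does.}

\item A \defs{$\CC$-box} of $M$ is a set $\bigcap_{i\in\CC}P_i$, where each $P_i$ is controlled by $i$. The only $\emptyset$-box is $W_M$.

\item A $\CC$-box $P$ has \defs{value} $X$ under $g$ if
\[
\{g[Y]\mid Y\in M_\CC\text{ and }Y\subseteq P\}=\{X\}.
\]

\item The refinement $g$ \defs{names} the $\CC$-power $X$ of $N$ if some $\CC$-box of $M$ has value $X$ under $g$.

\emph{Each member of $\CC$ has a part to play, the parts can be played together, and playing them leaves exactly the outcomes in $X$ open.}
\end{itemize}
\end{definition}

\begin{definition}[Hereditary $\XX$-frames and stable classes]
A local frame $N$ \defs{passes test $0$} if it is a weak $\XX$-frame. It \defs{passes test $m+1$} if it is a weak $\XX$-frame and, for every $\CC$, each $\CC$-power of $N$ is named by a refinement $M\to N$ such that $|W_M|\leq 2^{|\AG|}|W_N|$ and $M$ passes test $m$. A \defs{hereditary $\XX$-frame} is a local frame that passes all tests.

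A class $\KK$ of weak $\XX$-frames is \defs{stable} if, for every $N\in\KK$ and every $\CC$, each $\CC$-power of $N$ is named by a refinement $M\to N$ with $M\in\KK$.
\end{definition}

Each test is decidable, because of the bound on the number of points. No such bound is imposed in the definition of stability.

\subsection{Auxiliary facts about refinements}

\begin{fact}
\label{fact:stable}
The class of hereditary $\XX$-frames is stable.
\end{fact}

\begin{proof}
By induction on $m$, passing test $m+1$ implies passing test $m$. Let $X$ be a $\CC$-power of a hereditary $\XX$-frame $N$. Up to isomorphism, there are finitely many refinements $M\to N$ with $|W_M|\leq 2^{|\AG|}|W_N|$. For every $m$, one of them names $X$ and has a domain that passes test $m$. Some refinement does so for infinitely many $m$, and hence for all $m$.
\end{proof}

The next fact shows that names survive further refinement.

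\begin{fact}
\label{fact:box}
Let $h:M'\to M$ and $g:M\to N$ be refinements between weak $\XX$-frames, and let $P$ be a $\CC$-box of $M$.
\begin{enumerate}
\item If $\CC\subseteq\DD$, every $\DD$-power of $M$ that meets $P$ is included in $P$.
\item Intersections and $h$-preimages of sets controlled by $i$ are controlled by $i$. In particular, $h^{-1}[P]$ is a $\CC$-box of $M'$.
\item If $P$ has value $X$ under $g$, then $h^{-1}[P]$ has value $X$ under $g\circ h$.
\item If a $\CC$-box of $M'$ has value $Y$ under $h$, then it has value $g[Y]$ under $g\circ h$.
\end{enumerate}
\end{fact}

\begin{proof}
(1) Let $P=\bigcap_{i\in\CC}P_i$, and let $Y\in M_\DD$ meet $P$. For each $i\in\CC$, inclusion gives an $i$-power that includes $Y$. This power meets $P_i$, so it is included in $P_i$.

(2) The claim about intersections is immediate. The claim about preimages holds because the $h$-image of an $i$-power is an $i$-power.

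(3) The $h$-images of the $\CC$-powers inside $h^{-1}[P]$ are exactly the $\CC$-powers inside $P$.

(4) This is immediate from the definition of value.
\end{proof}

\subsection{The havingness theorem}

Let $G$ be a local game over $W$, and let $\sigma$ assign an action to each member of $\CC$. The \defs{marked game} $G^\sigma$ over $W\times\mathcal P(\CC)$ has the same actions as $G$, and a joint action $\rho$ of $\AG$ has the outcome set
\[
\out(\rho)\times\bigl\{\{i\in\CC\mid\rho(i)=\sigma(i)\}\bigr\}.
\]
Marking changes neither availability nor the number of outcomes of $\rho$. So $G^\sigma$ is a local $\XX$-game if $G$ is. Put $P_i=\{(w,e)\mid i\in e\}$ for $i\in\CC$. The following properties are immediate from the definition, and do not require $W$ to be finite.
\begin{enumerate}[label=(M\arabic*)]
\item The outcome set of any joint action in $G^\sigma$ projects onto its outcome set in $G$.
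\item Each $P_i$ is controlled by $i$.
\item An available joint action of $\CC$ has its outcome set inside $\bigcap_{i\in\CC}P_i$ if and only if it is $\sigma$.
\end{enumerate}

\begin{theorem}[Havingness]
\label{thm:having}
Every local $\XX$-game over a finite set induces a hereditary $\XX$-frame.
\end{theorem}

\begin{proof}
We show by induction on $m$ that the frames induced by all such games pass test $m$. The case $m=0$ is Fact~\ref{fact:weak}. Let $G$ induce $N$, and let $X=\out(\sigma)$ be a $\CC$-power. By the induction hypothesis, the frame $M$ induced by $G^\sigma$ passes test $m$. It has $2^{|\CC|}|W_N|$ points. By (M1), the projection $M\to N$ is a refinement. By (M2) and (M3), it names $X$.
\end{proof}

\subsection{The enoughness theorem}

\begin{theorem}[Enoughness]
\label{thm:enough}
Let $\KK$ be a stable class of weak $\XX$-frames with finitely many points. Every $N\in\KK$ is induced by a local $\XX$-game with countably many actions. If $\mathtt I\notin\XX$, finitely many actions suffice.
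\end{theorem}

\begin{proof}
Suppose first that $\suc(N)=\emptyset$. By liveness, no coalition has a power, so $\mathtt S\notin\XX$. The game with one action for each agent and no outcomes induces $N$, and it is vacuously independent and deterministic. From now on assume $\suc(N)\neq\emptyset$. All frames mentioned below are taken from $\KK$.

\paragraph{The case $\mathtt I\in\XX$.}
The actions of each agent will be the natural numbers. We approximate each action of $i$ by a shrinking sequence of sets controlled by $i$.

A \defs{stage} consists of a refinement $g:M\to N$ and sets $P_i^\alpha\subseteq W_M$, for $i\in\AG$ and $\alpha\in\NN$, such that:
\begin{itemize}
\item $P_i^\alpha$ is controlled by $i$ and meets $\suc(M)$;
\item $P_i^\alpha=W_M$ for all but finitely many pairs $(i,\alpha)$.
\end{itemize}
For $\sigma\in\NN^\CC$, let $P^\sigma$ be the $\CC$-box $\bigcap_{i\in\CC}P_i^{\sigma(i)}$. This box includes a $\CC$-power. Indeed, each $P_i^{\sigma(i)}$ meets an $i$-power and therefore includes it, and condition $\mathtt I$ combines these powers one at a time. For $\CC=\emptyset$, use $\suc(M)\neq\emptyset$. We say that $\sigma$ has value $X$ at the stage if $P^\sigma$ has value $X$ under $g$.

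An \defs{extension} of the stage is a stage with refinement $g\circ h$, for some refinement $h:M'\to M$, and with sets $Q_i^\alpha\subseteq h^{-1}[P_i^\alpha]$. If $\sigma$ has value $X$ at a stage, it has value $X$ at every extension. This follows from Fact~\ref{fact:box}(3), since $Q^\sigma\subseteq h^{-1}[P^\sigma]$ and $Q^\sigma$ includes a $\CC$-power.

\medskip\noindent
\textbf{Claim 1.} Consider a stage, coalitions $\CC\subseteq\DD$, some $\sigma\in\NN^\CC$, and a $\DD$-power $Y\subseteq P^\sigma$ of $M$. There is an extension at which some $\rho\in\NN^\DD$ with $\rho|_\CC=\sigma$ has value $g[Y]$.

\smallskip
By stability, there are a refinement $h:M'\to M$ and a $\DD$-box $R=\bigcap_{i\in\DD}R_i$ with value $Y$ under $h$. Choose a $\DD$-power $Y'\subseteq R$; then $h[Y']=Y$. Extend $\sigma$ to $\rho\in\NN^\DD$ so that $P_i^{\rho(i)}=W_M$ for $i\in\DD\setminus\CC$. Put
\[
Q_i^\alpha=
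\begin{cases}
h^{-1}[P_i^\alpha]\cap R_i&\text{if }i\in\DD\text{ and }\alpha=\rho(i),\\
h^{-1}[P_i^\alpha]&\text{otherwise.}
\end{cases}
\]
Each $Q_i^\alpha$ is controlled by $i$, and all but finitely many of them equal $W_{M'}$. The sets in the first line include $Y'$, so they meet $\suc(M')$. Those in the second line meet $\suc(M')$ because $h$ maps it onto $\suc(M)$. We therefore have an extension. Since $Y'\subseteq Q^\rho\subseteq R$, the value of $\rho$ is $g[Y]$. This proves Claim~1.

\medskip
Start with the identity on $N$ and $P_i^\alpha=W_N$ for all $i,\alpha$. Build a sequence of extensions that meets the following countably many requirements.
\begin{enumerate}[label=(R\arabic*)]
\item For each $\CC$ and $X\in N_\CC$, some $\sigma\in\NN^\CC$ has value $X$.

To meet this, choose $Y\in M_\CC$ with $g[Y]=X$, and apply Claim~1 to $\emptyset\subseteq\CC$, the empty joint action, and $Y$.

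\item Each $\sigma\in\NN^\CC$ has a value $X$, and for each $w\in X$ some $\rho\in\NN^\AG$ extending $\sigma$ has a value containing $w$.

To meet this, first apply Claim~1 with $\DD=\CC$ to any $\CC$-power inside $P^\sigma$. Then treat the points $w\in X$ in turn. At the current stage, choose a $\CC$-power $Y\subseteq P^\sigma$. As $g[Y]=X$, some $t\in Y$ has $g(t)=w$. Decomposition gives an $\AG$-power $Z$ with $t\in Z\subseteq Y$. Apply Claim~1 to $\CC\subseteq\AG$, $\sigma$, and $Z$.
\end{enumerate}
Values persist, so every $\sigma\in\NN^\CC$ receives a well-defined value $\val(\sigma)\in N_\CC$. Define a local game by $\out(\rho)=\val(\rho)$ for $\rho\in\NN^\AG$.

We show that $\out(\sigma)=\val(\sigma)$ for all $\sigma\in\NN^\CC$. The inclusion $\supseteq$ is given by (R2). For $\subseteq$, let $\rho\in\NN^\AG$ extend $\sigma$, and take a stage at which both have values. Choose an $\AG$-power $Z\subseteq P^\rho$ and a $\CC$-power $Y\supseteq Z$. Since $P^\rho\subseteq P^\sigma$, the power $Y$ meets $P^\sigma$, so $Y\subseteq P^\sigma$ by Fact~\ref{fact:box}(1). Hence
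\[
\val(\rho)=g[Z]\subseteq g[Y]=\val(\sigma).
\]
By liveness every joint action is available, so the game is serial and independent. By (R1) it induces $N$. If $\mathtt D\in\XX$, it is deterministic, because all members of $N_\AG$ are singletons.

\paragraph{The case $\mathtt I\notin\XX$.}
Here shrinking one agent's set could make an earlier joint action unavailable. We work instead with profiles of powers, a notion used for these four classes in \cite{CJA26b}.

Let $g:M\to N$ be a refinement. A point $t\in\suc(M)$ has the \defs{profile} $\tau=(\tau_\CC)_{\CC\subseteq\AG}$ under $g$ if, for each $\CC$, it lies in a $\CC$-box with value $\tau_\CC$. By Fact~\ref{fact:box}(1), we then have
\begin{equation}
\label{eq:profile}
\tau_\CC=g[Y]\quad\text{for every $\CC$-power $Y$ that contains $t$.}
\end{equation}

\noindent
\textbf{Claim 2.} For every refinement $g:M\to N$ and every $t\in\suc(M)$, there are a refinement $h:M'\to M$ and a point $t'\in\suc(M')$ such that $h(t')=t$ and $t'$ has a profile under $g\circ h$.

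\smallskip
Take a coalition $\CC$ and a $\CC$-power $Y$ containing $t$. By stability, there are a refinement $h$ and a $\CC$-box $R$ with value $Y$ under $h$. A $\CC$-power inside $R$ is mapped onto $Y$, so it contains a preimage $t'$ of $t$. Then $t'\in R$, and $R$ has value $g[Y]$ under $g\circ h$. Repeat this for the remaining coalitions, each time starting from the latest point. By Fact~\ref{fact:box}(3), the preimages of the earlier boxes keep their values. This proves Claim~2.

\medskip
Let $\Pi$ be the finite set of all profiles of points under refinements into $N$. Write $\tau\equiv_\CC\tau'$ if $\tau_\DD=\tau'_\DD$ for all $\DD\subseteq\CC$.

\medskip\noindent
\textbf{Claim 3.} For every $\CC$, we have $\{\tau_\CC\mid\tau\in\Pi\}=N_\CC$, and each $\tau\in\Pi$ satisfies
\[
\tau_\CC=\bigcup\{\tau'_\AG\mid\tau'\in\Pi\text{ and }\tau'\equiv_\CC\tau\}.
\]

By \eqref{eq:profile}, $\tau_\CC\in N_\CC$. Conversely, name $X\in N_\CC$ by a box, take a point of a $\CC$-power inside that box, and apply Claim~2. The resulting point lies in the preimage of the box, so its profile has $\CC$-component $X$.

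In the displayed equation, $\supseteq$ holds because $\tau'_\AG\subseteq\tau'_\CC$ by \eqref{eq:profile} and inclusion. For $\subseteq$, let $t$ have profile $\tau$ under $g$, as witnessed by $\DD$-boxes $P^\DD$, and let $w\in\tau_\CC$. Choose a $\CC$-power $Y$ containing $t$, and a point $u\in Y$ with $g(u)=w$. By Fact~\ref{fact:box}(1), $Y\subseteq P^\DD$ for every $\DD\subseteq\CC$. Apply Claim~2 to $u$, obtaining a point with a profile $\tau'$. This point lies in the preimage of $P^\DD$ for every $\DD\subseteq\CC$, so $\tau'\equiv_\CC\tau$. It is mapped to $w$, so $w\in\tau'_\AG$ by \eqref{eq:profile}. This proves Claim~3.

\medskip
It remains to supply actions. We adapt a parity device from copying constructions for modal logics with intersection; see, e.g., \cite{BD24}. Consider the vector space over $\mathbb Z_2$ with basis $\Pi$. Let $V_\CC$ be the subspace spanned by the vectors $\tau+\tau'$ with $\tau\equiv_\CC\tau'$. If $\CC\subseteq\DD$, then $V_\DD\subseteq V_\CC$. Every vector in $V_\CC$ has an even number of nonzero coordinates in each $\equiv_\CC$-class. Hence $\tau+\tau'\in V_\CC$ if and only if $\tau\equiv_\CC\tau'$.

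A \defs{configuration} is a pair $(\tau,x)$ with $\tau\in\Pi$ and $x\in\prod_{\DD\subseteq\AG}V_\DD$. It assigns to agent $i$ the action
\[
\Bigl(\tau+\sum_{\DD\subseteq\AG}x_\DD,\ (x_\DD)_{\DD\not\ni i}\Bigr).
\]
Let $\AC_i$ be the finite set of these actions. We observe:
\begin{quote}
$(*)$ The profiles of the configurations that assign the same actions as $(\tau,x)$ to all members of $\CC$ are exactly the $\tau'$ with $\tau'\equiv_\CC\tau$.
\end{quote}
For $\CC=\emptyset$, this holds by triviality of the empty coalition. Let $\CC\neq\emptyset$. If $(\tau',x')$ assigns the same actions to the members of $\CC$, then $x_\DD=x'_\DD$ unless $\CC\subseteq\DD$. Therefore $\tau+\tau'=\sum_{\DD\supseteq\CC}(x_\DD+x'_\DD)\in V_\CC$. Conversely, if $\tau'\equiv_\CC\tau$, obtain $x'$ from $x$ by adding $\tau+\tau'$ to $x_\CC$. Then $(\tau',x')$ assigns the same actions to the members of $\CC$.

Give the outcome set $\tau_\AG$ to the joint action of $\AG$ assigned by $(\tau,x)$. This is well defined by $(*)$ with $\CC=\AG$. Give the empty outcome set to all other joint actions of $\AG$. The available joint actions of $\CC$ are then those assigned by configurations. By $(*)$ and Claim~3, the one assigned by $(\tau,x)$ has outcome set $\tau_\CC$, and the game induces $N$. It is serial because $\Pi\neq\emptyset$, and it is deterministic if $\mathtt D\in\XX$.
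\end{proof}

Applying Fact~\ref{fact:stable} and Theorems~\ref{thm:having} and~\ref{thm:enough} at each state gives the following.

\begin{theorem}[Representation]
\label{thm:rep}
Let $\AG$ be finite and nonempty, and let $\XX\in\ES$. An actual neighborhood frame with finitely many states represents a general concurrent game $\XX$-frame if and only if its local frame at every state is a hereditary $\XX$-frame. In that case countably many actions suffice, and finitely many suffice if $\mathtt I\notin\XX$.
\end{theorem}

\section{A complete calculus for each of the eight classes}
\label{sec:calculus}

We now turn the weak conditions into axioms and naming into a rule. The main step is to show that the local frames described by maximal consistent sets form a stable class.

\subsection{The calculi}

\begin{definition}[The base calculus]
For $\XX\in\ES$, the calculus $\BX$ consists of a finite complete set of propositional axiom schemes, modus ponens, and three groups of principles. The first group is a version of the instantial neighborhood logic of \cite{BBEY17}:
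\[
\begin{array}{ll}
\text{(Weak)}&[\CC](\phi;\Psi,\psi)\to[\CC](\phi;\Psi)\\[2pt]
\text{(Norm)}&\neg[\CC](\phi;\bot)\\[2pt]
\text{(Case)}&[\CC](\phi;\Psi)\to[\CC](\phi;\Psi,\chi)\vee[\CC](\phi\wedge\neg\chi;\Psi)\\[2pt]
\text{(Mon1)}&\text{from }\phi\to\phi'\text{ infer }[\CC](\phi;\Psi)\to[\CC](\phi';\Psi)\\[2pt]
\text{(Mon2)}&\text{from }\phi\wedge\psi\to\psi'\text{ infer }[\CC](\phi;\Psi,\psi)\to[\CC](\phi;\Psi,\psi').
\end{array}
\]
The second group expresses the four weak conditions:
\[
\begin{array}{lll}
\text{(Triv)}&[\emptyset]\phi\to\neg[\emptyset](\top;\neg\phi)\\[2pt]
\text{(Live)}&\neg[\CC]\bot\\[2pt]
\text{(Inc)}&[\DD](\top;\Psi)\to[\CC](\top;\Psi)&\text{for }\CC\subseteq\DD\\[2pt]
\text{(Dec)}&[\CC](\phi;\psi)\to[\DD](\phi;\psi)&\text{for }\CC\subseteq\DD.
\end{array}
\]
The third group contains those of the following axioms that are listed in $\XX$:
\[
\begin{array}{lll}
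(\mathtt S)&[\CC]\top\\[2pt]
(\mathtt I)&[\CC]\phi\wedge[\DD]\psi\to[\CC\cup\DD](\phi\wedge\psi)&\text{for }\CC\cap\DD=\emptyset\\[2pt]
(\mathtt D)&\neg[\AG](\top;\phi,\neg\phi).
\end{array}
\]
\end{definition}

For a family $\bar p=(p_i)_{i\in\CC}$ of atoms, write $p_\CC$ for $\bigwedge_{i\in\CC}p_i$, and put
\[
\nm_\CC(\bar p;\phi,\psi)\;=\;\bigwedge_{i\in\CC}\neg[i](\top;p_i,\neg p_i)\;\wedge\;\neg[\CC](p_\CC;\neg\phi)\;\wedge\;\neg[\CC](p_\CC\wedge\neg\psi).
\]
This formula says that each $p_i$ is controlled by $i$, and that any joint action of $\CC$ that guarantees $p_\CC$ also guarantees $\phi$ and leaves $\psi$ open.

\begin{definition}[The naming rule]
The calculus $\SFX$ extends $\BX$ by the rule
\[
\text{(Name)}\qquad
\frac{\nm_\CC(\bar p;\phi,\psi)\wedge[\CC](p_\CC;\Psi)\to\chi}{[\CC](\phi;\Psi,\psi)\to\chi},
\]
where the $p_i$ are distinct atoms that do not occur in the conclusion.
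\end{definition}

Rules apply to theorems only. In either calculus, $\Gamma\vdash\phi$ means that $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$. Every consistent set extends to a maximal consistent set in the usual way.

\begin{fact}[Soundness]
\label{fact:sound}
Every theorem of $\SFX$ is true at all states of all $\XX$-models.
\end{fact}

\begin{proof}
The first group is sound on all actual neighborhood frames. The second and third groups are sound by Fact~\ref{fact:weak}.

For (Name), suppose that $[\CC](\phi;\Psi,\psi)\wedge\neg\chi$ is true at a state $s$ of an $\XX$-model, with witnessing joint action $\sigma$. Let $G_t$ be the local game at $t$. Form an $\XX$-model on $\ST\times\mathcal P(\CC)$ whose local game at $(t,e)$ is $G_t^\sigma$. Make $p_i$ true at $(t,e)$ exactly when $i\in e$, and give every other atom its value at $t$.

By (M1) and induction, each formula without the $p_i$ has the same truth value at $(t,e)$ as at $t$. By (M2) and (M3), $\nm_\CC(\bar p;\phi,\psi)\wedge[\CC](p_\CC;\Psi)$ is true at $(s,\emptyset)$. So the premise of the rule is false there.
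\end{proof}

\subsection{Auxiliary facts about maximal consistent sets}

Fix one of the calculi $\BX$ and $\SFX$. A \defs{partition} is a finite family $(\theta_w)_{w\in W}$ of formulas that are provably pairwise exclusive and jointly exhaustive. Some members may be inconsistent. For $U\subseteq W$, write $\theta_U=\bigvee_{w\in U}\theta_w$, and say that $\phi$ \defs{defines} $U$ if $\phi\leftrightarrow\theta_U$ is a theorem. For $X\subseteq W$, put
\[
\nabla_\CC X=[\CC](\theta_X;\{\theta_w\mid w\in X\}).
\]
Given the partition, a maximal consistent set $\Gamma$ determines a local frame $N^\Gamma$ on $W$ by
\[
N^\Gamma_\CC=\{X\subseteq W\mid\nabla_\CC X\in\Gamma\}.
\]
The \defs{description} $\delta_N$ of a local frame $N$ on $W$ is the conjunction, over all $\CC$, of the formulas $\nabla_\CC X$ with $X\in N_\CC$ and $\neg\nabla_\CC X$ with $X\notin N_\CC$. Thus $\delta_N\in\Gamma$ if and only if $N=N^\Gamma$.

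The first fact is a form of the normal form theorem of \cite{BBEY17}.

\begin{fact}
\label{fact:normal}
Suppose that $\phi$ defines $U$ and that each $\psi\in\Psi$ defines a set $U_\psi$. Then $[\CC](\phi;\Psi)\in\Gamma$ if and only if some $X\in N^\Gamma_\CC$ is included in $U$ and meets every $U_\psi$.
\end{fact}

\begin{proof}
($\Leftarrow$) Start from $\nabla_\CC X\in\Gamma$. Each $\psi\in\Psi$ follows from some $\theta_w$ with $w\in X$. Since lists are sets, (Mon2) lets us add $\psi$ while keeping $\theta_w$. Then (Mon1) and (Weak) give $[\CC](\phi;\Psi)\in\Gamma$.

($\Rightarrow$) Apply (Case) to each $\theta_w$ in turn. This gives a set $X\subseteq W$ with
\[
[\CC]\Bigl(\phi\wedge\bigwedge_{w\notin X}\neg\theta_w;\ \Psi\cup\{\theta_w\mid w\in X\}\Bigr)\in\Gamma.
\]
The first argument defines $U\cap X$. By (Mon2), (Weak), and (Norm), no member of the list is inconsistent with the first argument. Hence $X\subseteq U$, and $X$ meets every $U_\psi$. Finally, (Mon1) and (Weak) give $\nabla_\CC X\in\Gamma$.
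\end{proof}

\begin{fact}
\label{fact:canweak}
Every $N^\Gamma$ is a weak $\XX$-frame.
\end{fact}

\begin{proof}
We read instances of the axioms through Fact~\ref{fact:normal}.

If $X\in N^\Gamma_\emptyset$, then (Triv) with $\phi=\theta_X$ shows that every $\emptyset$-power is included in $X$. So there is at most one $\emptyset$-power. Liveness follows from (Live), as $\bot$ defines $\emptyset$. For $X\in N^\Gamma_\DD$, (Inc) with $\Psi=\{\theta_w\mid w\in X\}$ gives a $\CC$-power that includes $X$. For $w\in X\in N^\Gamma_\CC$, (Dec) with $\phi=\theta_X$ and $\psi=\theta_w$ gives a $\DD$-power $Z$ with $w\in Z\subseteq X$.

Axiom $(\mathtt S)$ gives each coalition a power. Axiom $(\mathtt I)$ with $\phi=\theta_X$ and $\psi=\theta_Y$ gives a $(\CC\cup\DD)$-power inside $X\cap Y$. Axiom $(\mathtt D)$ with $\phi=\theta_w$ shows that an $\AG$-power containing $w$ equals $\{w\}$.
\end{proof}

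\begin{fact}
\label{fact:canstable}
For the calculus $\SFX$, the class of all frames $N^\Gamma$, taken over all partitions and all maximal consistent sets, is stable.
\end{fact}

\begin{proof}
Let $N=N^\Gamma$ for the partition $(\theta_w)_{w\in W}$, and let $X=\{w_1,\dots,w_k\}\in N_\CC$. By liveness, $k\geq1$. Put $\Psi=\{\theta_{w_1},\dots,\theta_{w_k}\}$ and $\phi_0=\theta_X$. Then $\delta_N\wedge[\CC](\phi_0;\Psi)$ is consistent.

Read contrapositively, (Name) says that if $\eta\wedge[\CC](\phi;\Psi,\psi)$ is consistent and $\bar p$ is fresh, then $\eta\wedge\nm_\CC(\bar p;\phi,\psi)\wedge[\CC](p_\CC;\Psi)$ is consistent. Note that $\Psi,\theta_{w_j}$ is just $\Psi$. We may therefore apply this $k$ times, with fresh families $\bar p^{\,1},\dots,\bar p^{\,k}$ and with $\phi_j=p^j_\CC$. We find that
\[
\delta_N\wedge[\CC](\phi_k;\Psi)\wedge\bigwedge_{j=1}^k\nm_\CC(\bar p^{\,j};\phi_{j-1},\theta_{w_j})
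\]
is consistent. Let $\Gamma'$ be a maximal consistent set containing it.

Form a finer partition, indexed by the pairs $(w,e)$ with $w\in W$ and $e$ a truth assignment to the fresh atoms. Its member at $(w,e)$ is the conjunction of $\theta_w$ with the literals that describe $e$. Let $M$ be the frame determined by $\Gamma'$ and this partition, and let $g(w,e)=w$.

In the finer partition, $\theta_U$ defines $g^{-1}[U]$. By Fact~\ref{fact:normal}, for $Y\subseteq W$ the formula $\nabla_\DD Y$ of the original partition belongs to $\Gamma'$ exactly when some $\DD$-power of $M$ has image $Y$. Since $\delta_N\in\Gamma'$, this happens exactly when $Y\in N_\DD$. So $g:M\to N$ is a refinement.

Let $P^j\subseteq W_M$ be the set of pairs $(w,e)$ such that $e$ satisfies $\phi_j$, for $j\geq1$, and let $P^0=g^{-1}[X]$. Then $\phi_j$ defines $P^j$. By Fact~\ref{fact:normal}, the remaining conjuncts tell us that:
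\begin{itemize}
\item each $p_i^k$ defines a set controlled by $i$, so $P^k$ is a $\CC$-box;
\item some $\CC$-power is included in $P^k$;
\item for $1\leq j\leq k$, every $\CC$-power included in $P^j$ is included in $P^{j-1}$ and meets $g^{-1}[\{w_j\}]$.
\end{itemize}
Hence every $\CC$-power inside $P^k$ has image exactly $X$. So $g$ names $X$.
\end{proof}

\subsection{The completeness theorem}

\begin{theorem}[Completeness]
\label{thm:complete}
Let $\AG$ be finite and nonempty, and let $\XX\in\ES$.
\begin{enumerate}
\item For all $\Gamma$ and $\phi$, we have $\Gamma\models_\XX\phi$ if and only if $\Gamma\vdash\phi$ in $\SFX$.
\item Every $\SFX$-consistent formula with $\ell$ subformulas is satisfied in an $\XX$-model with at most $2^\ell$ states and countably many actions. If $\mathtt I\notin\XX$, finitely many actions suffice.
\item If $|\AG|\leq2$, item~1 also holds for $\BX$.
\end{enumerate}
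\end{theorem}

\begin{proof}
\textbf{Item 2.} Let $\Sigma$ be the set of subformulas of a consistent formula. Let $W$ consist of the sets $\Gamma\cap\Sigma$ with $\Gamma$ maximal consistent, and put
\[
\theta_w=\bigwedge_{\psi\in w}\psi\wedge\bigwedge_{\psi\in\Sigma\setminus w}\neg\psi.
\]
This is a partition, and each $\psi\in\Sigma$ defines $\|\psi\|=\{w\in W\mid\psi\in w\}$.

For each $w\in W$, choose a maximal consistent set $\Gamma_w$ containing $\theta_w$. By Facts~\ref{fact:canweak} and~\ref{fact:canstable} and Theorem~\ref{thm:enough}, some local $\XX$-game over $W$, with the stated number of actions, induces $N^{\Gamma_w}$. Place this game at the state $w$, and make an atom true at $w$ exactly when it belongs to $w$.

By induction, each $\psi\in\Sigma$ is true exactly on $\|\psi\|$. The Boolean steps are immediate. By the induction hypothesis, $[\CC](\chi;\Psi)$ is true at $w$ exactly when some member of $N^{\Gamma_w}_\CC$ is included in $\|\chi\|$ and meets $\|\psi\|$ for every $\psi\in\Psi$. By Fact~\ref{fact:normal}, this holds exactly when $[\CC](\chi;\Psi)\in\Gamma_w$. The given formula belongs to some $w$, and so it is true there.

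\smallskip\noindent
\textbf{Item 1.} One direction is Fact~\ref{fact:sound}. For the other, regard a model with a single action set as a two-sorted first-order structure. It has a unary predicate for each atom, and a relation expressing that $t$ is an outcome of the joint action $\rho$ of $\AG$ at $s$. Since $\AG$ is finite, seriality, independence, determinism, and the truth condition of each formula are first-order. So if $\Gamma\models_\XX\phi$, compactness gives a finite $\Gamma_0\subseteq\Gamma$ with $\Gamma_0\models_\XX\phi$. By item~2, $\bigwedge\Gamma_0\wedge\neg\phi$ is inconsistent.

\smallskip\noindent
\textbf{Item 3.} The rule (Name) was used only to obtain a game that induces $N^{\Gamma_w}$. Fact~\ref{fact:canweak} holds for $\BX$. For two agents, every actual neighborhood frame whose local frames are weak $\XX$-frames represents a general concurrent game $\XX$-frame \cite[Theorem~2]{CJA26a}. For one agent, take the agent's powers as its actions, each being its own outcome set, and add one action with no outcomes. In both cases the preceding argument goes through for $\BX$.
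\end{proof}

\paragraph{Remarks.}
For two agents and standard frames, completeness of a calculus for $\SFCL$ is due to Goranko \cite{Gor26}. Item~3 shows how such a result follows in all eight classes from the theorem of \cite{CJA26a}. If $\mathtt I\notin\XX$, validity is decidable for every finite number of agents, since by item~2 one can search for a proof and for a finite countermodel in parallel.

\section{Finitely many orthodox rules are not sufficient for three agents}
\label{sec:orthodox}

One may ask whether a few more axioms could do the work of (Name). A useful negative answer must allow for schemes such as (Inc), whose instances contain arbitrarily many formulas. We therefore count a whole list as a single letter.

\begin{definition}[Schemes and orthodox rules]
A \defs{scheme} is built like a formula, with \defs{formula letters} in place of atoms, and with \defs{list letters} allowed as members of lists. An instance is obtained by substituting formulas for the formula letters and finite sets of formulas for the list letters. A \defs{schematic rule} consists of finitely many premise schemes, possibly none, and a conclusion scheme. It is \defs{orthodox} if, for every instance and every $\mathtt{SID}$-model, the conclusion is true at all states whenever the premises are true at all states.
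\end{definition}

A $\mathtt{SID}$-model is an $\XX$-model for every $\XX$. So any schematic rule that preserves truth in the models of one of the eight classes is orthodox. This covers all sound axiom schemes, modus ponens, replacement of equivalents, and all of $\BX$. The formulas derivable by schematic rules are automatically closed under uniform substitution.

\begin{theorem}[No finite orthodox calculus]
\label{thm:orthodox}
Assume $|\AG|\geq3$, and let $m\in\NN$. Some formula of modal depth one is valid on all general concurrent game frames but is not derivable by orthodox rules with at most $m$ letters each. In particular, for no $\XX\in\ES$ is a finite set of orthodox rules complete for $\SFCL$ over $\XX$-models.
\end{theorem}

\begin{proof}
We use Example~\ref{ex:inspection} with $k=4^m+2$.

\paragraph{The games $H$ and $H^{rs}$.}
Let $W=\{o,\same,\diff,u_1,\dots,u_k,v_1,\dots,v_k\}$. Put $t_{jl}=\same$ if $j=l$, and $t_{jl}=\diff$ otherwise. In the local $\mathtt{SID}$-game $H$, agent $a$ chooses a set $J\subseteq\{1,\dots,k\}$ with at most one element, agent $b$ chooses $\beta\in\{1,\dots,k,*\}$, and agent $c$ chooses a pair $(j,l)\in\{1,\dots,k\}^2$. The outcome is
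\[
\begin{cases}
t_{jl}&\text{if }j\in J\text{ and }\beta=l,\\
u_j&\text{if }j\in J\text{ and }\beta=*,\\
v_l&\text{if }J=\emptyset\text{ and }\beta=l,\\
o&\text{otherwise.}
\end{cases}
\]
Every other agent has just one action. So the powers of a coalition depend only on its \defs{trace}, that is, its intersection with $\{a,b,c\}$. They are as follows, where $j$ and $l$ range over $\{1,\dots,k\}$.
\[
\begin{array}{c|l}
\text{trace}&\text{powers in }H\\ \hline
\emptyset&W\\
a&E_j=\{o,\same,\diff,u_j\},\quad\{o,v_1,\dots,v_k\}\\
b&F_l=\{o,\same,\diff,v_l\},\quad\{o,u_1,\dots,u_k\}\\
c&\{o,t_{jl},u_j,v_l\}\\
ab&\{o,t_{jl}\},\quad L_j=\{o,u_j\},\quad\{o,v_l\},\quad\{o\}\\
ac&\{o,t_{jl},u_j\},\quad\{o,v_l\},\quad\{o\}\\
bc&\{o,t_{jl},v_l\},\quad\{o,u_j\},\quad\{o\}\\
abc&\text{all singletons}
\end{array}
\]
Let $N$ be the local frame obtained by adding the power $T=\{o,\same,\diff\}$ to the coalitions with trace $ab$.

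For $r\neq s$, let $H^{rs}$ be the $\mathtt{SID}$-game in which $a$ may also choose $J=\{r,s\}$, with the same outcome rule. Against the pair $(j,l)$, this action behaves like $\{s\}$ if $j=s$ and like $\{r\}$ otherwise. So nothing changes for coalitions that contain $c$ or omit $a$. Together with $\beta=l$, the new action has outcome set $T$ if $l\in\{r,s\}$, and $\{o,\diff\}$ otherwise. Together with $\beta=*$ it has outcome set $L_r\cup L_s$, and on its own it has outcome set $E_r\cup E_s$. Therefore:
\begin{quote}
$(**)$ The powers of $H^{rs}$ are those of $N$, together with $E_r\cup E_s$ for trace $a$ and $L_r\cup L_s$ for trace $ab$.
\end{quote}

\paragraph{No local game induces $N$.}
Suppose that one does, and let $\sigma$ be a joint action of $\{a,b\}$ with outcome set $T$. The outcome sets of its components include $T$, so $\out(\sigma|_a)=E_j$ and $\out(\sigma|_b)=F_l$ for some $j$ and $l$.

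Let $t\in\{\same,\diff\}$, and choose a joint action $\rho$ of $\AG$ that extends $\sigma$ and has $t$ as an outcome. The power $\out(\rho|_{\{a,c\}})$ contains $t$ and is included in $E_j$. By the table, it contains $u_j$. Likewise, $\out(\rho|_{\{b,c\}})$ contains $v_l$. Hence $\out(\rho|_c)$ contains $t$, $u_j$, and $v_l$, which forces $t=t_{jl}$. This cannot hold for both choices of $t$.

Fix a valuation on $W$ under which every $U\subseteq W$ is the extension of an atom $q_U$. Choose propositional formulas $\theta_w$, for $w\in W$, that are tautologically exclusive and exhaustive, and such that $\theta_w$ is true exactly at $w$. Form the description $\delta_N$ from these formulas.

The formula $\neg\delta_N$ is valid on all general concurrent game frames. For suppose $\delta_N$ were true at a state of some model. In the local game at that state, replace each outcome by the unique $w$ such that $\theta_w$ is true at it. The resulting game would induce $N$.

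\paragraph{The formula $\neg\delta_N$ is not derivable.}
Let $\mathcal M$ be the neighborhood model on $W$ with the fixed valuation and with local frame $N$ at every state. Then $\delta_N$ is true throughout $\mathcal M$. So it suffices to show that every instance of an orthodox rule with at most $m$ letters preserves truth throughout $\mathcal M$.

Fix such an instance. In $\mathcal M$, each formula letter receives an extension $U\subseteq W$. Each list letter receives an upward closed family $\mathcal U\subseteq\mathcal P(W)$, namely the family of sets that meet the extension of every formula in the substituted list. Classify $j\in\{1,\dots,k\}$ according to which of the sets $U$ contain $u_j$, which of the families $\mathcal U$ contain $E_j$, and which of them contain $L_j$. There are at most $4^m$ classes, so some $r\neq s$ lie in the same class. Let $\mathcal H$ be the $\mathtt{SID}$-model on $W$ with the fixed valuation and with local game $H^{rs}$ at every state.

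For each family $\mathcal U$, put
\[
\mathcal U'=\{Y\subseteq W\mid Y\supseteq X\text{ for some }X\in\mathcal U\text{ that is a power of some coalition in }N\}.
\]
The families $\mathcal U$ and $\mathcal U'$ agree on all powers of $N$. A power of $N$ that contains two of the $u_j$ contains all of them, and $k\geq3$. So a power of $N$ inside $E_r\cup E_s$ lies inside $E_r$ or inside $E_s$, and likewise for $L_r\cup L_s$. By the choice of $r$ and $s$, it follows that
\begin{equation}
\label{eq:lists}
E_r\cup E_s\in\mathcal U'\iff E_r\in\mathcal U,
\qquad
L_r\cup L_s\in\mathcal U'\iff L_r\in\mathcal U.
\end{equation}

Now form a second instance of the rule. Replace a formula letter with extension $U$ by $q_U$. Replace a list letter with family $\mathcal U$ by $\{q_{W\setminus Z}\mid Z\subseteq W,\ Z\notin\mathcal U'\}$. As $\mathcal U'$ is upward closed, a set meets the extensions of all these atoms exactly when it belongs to $\mathcal U'$.

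We claim that every scheme in the letters of the rule has the same extension under the first substitution in $\mathcal M$ as under the second in $\mathcal H$, and that this extension contains both or neither of $u_r$ and $u_s$. We use induction on the scheme. The cases of letters and Boolean connectives are immediate.

A modal scheme has extension $\emptyset$ or $W$ in each model, since the powers do not depend on the state. By the induction hypothesis and the agreement of $\mathcal U$ with $\mathcal U'$, a power of $N$ witnesses the scheme in $\mathcal M$ exactly when it does so in $\mathcal H$. By $(**)$, only two further powers need attention. The set $E_r\cup E_s=E_r\cup\{u_s\}$ is included in, and meets, the same extensions of proper subschemes as $E_r$. By \eqref{eq:lists}, it therefore witnesses the scheme in $\mathcal H$ exactly when $E_r$ does so in $\mathcal M$. The same holds for $L_r\cup L_s$ and $L_r$. This proves the claim.

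Suppose that the premises of the first instance are true throughout $\mathcal M$. By the claim, the premises of the second are true throughout $\mathcal H$. Since the rule is orthodox, so is the conclusion of the second. By the claim again, the conclusion of the first is true throughout $\mathcal M$.
\end{proof}

\section{Adding fixpoint operators}
\label{sec:mu}

Theorem~\ref{thm:enough} supplies a game for every frame $N^\Gamma$, without enlarging its set of outcomes. This allows us to add long-term operators by the usual method of attending to eventualities in rotation. The operators below are flat fixpoint operators of the kind studied, in a general coalgebraic setting, by Schr\"oder and Venema \cite{SV18}.

\begin{definition}[Fixpoint extension]
Let $x$ be a variable. Extend the language by formulas $\mu x.\gamma$, where the \defs{body} $\gamma$ is built by $\wedge$ and $\vee$ from formulas and steps. A \defs{step} is an expression $[\CC](\phi;\Psi)$ in which each argument is a formula or $x$, or an expression $\neg[\CC](\phi;\Psi)$ in which each argument is a formula or $\neg x$. Formulas have no free occurrences of $x$. A body defines a monotone operation on sets of states, and $\mu x.\gamma$ denotes its least fixed point.

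The calculus $\SFX^\mu$ consists of $\SFX$ in the extended language, together with
\[
\text{(Fix)}\quad\gamma(\mu x.\gamma)\to\mu x.\gamma,
\qquad\qquad
\text{(Ind)}\quad\text{from }\gamma(\chi)\to\chi\text{ infer }(\mu x.\gamma)\to\chi.
\]
\end{definition}

On standard frames, the $\mathsf{ATL}$ operators for ``until'' and ``always'' are $\mu x.(\psi\vee(\phi\wedge[\CC]x))$ and $\neg\mu x.(\neg\phi\vee\neg[\CC]\neg x)$. The formula $\neg\mu x.(\neg\phi\vee\neg[\CC](\neg x;\Psi))$ says that $\CC$ can maintain $\phi$ forever while leaving every member of $\Psi$ open at every step.

\begin{theorem}[Completeness with fixpoints]
\label{thm:mu}
Let $\AG$ be finite and nonempty, and let $\XX\in\ES$. A formula of the extended language is valid on all $\XX$-models if and only if it is a theorem of $\SFX^\mu$.
\end{theorem}

\begin{proof}
For soundness, only (Name) needs attention. In the proof of Fact~\ref{fact:sound}, taking preimages under the projection commutes with unions and with the operations defined by bodies without the $p_i$. It therefore commutes with all approximations of their least fixed points, and the argument goes through.

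Facts~\ref{fact:normal}--\ref{fact:canstable} hold for $\SFX^\mu$ with the same proofs. Given a consistent formula, let $\Sigma$ be the set of its subformulas without free $x$. Define $W$, $\theta_w$, and $\|\psi\|$ as in Theorem~\ref{thm:complete}. Let $\varepsilon_i=\mu x.\gamma_i$, for $i\in\mathbb Z_d$, be the fixpoint formulas in $\Sigma$. If there are none, the earlier proof applies. By (Mon1) and (Mon2), bodies are provably monotone, so (Fix) and (Ind) yield $\vdash\varepsilon_i\leftrightarrow\gamma_i(\varepsilon_i)$.

\paragraph{Ranks.}
Put $R^i_0=\emptyset$ and
\[
R^i_{m+1}=\{w\in W\mid\theta_w\wedge\gamma_i(\theta_{R^i_m})\text{ is consistent}\}.
\]
These sets increase with $m$ and become constant, with final value $R^i$. By (Fix) and induction on $m$, $R^i\subseteq\|\varepsilon_i\|$. Also $\vdash\gamma_i(\theta_{R^i})\to\theta_{R^i}$, so (Ind) gives $\|\varepsilon_i\|\subseteq R^i$. If $\varepsilon_i\in w$, let $r_i(w)$ be the least $m$ with $w\in R^i_{m+1}$. Otherwise let $r_i(w)=0$. Put $B_{w,i}=R^i_{r_i(w)}$. Every $v\in B_{w,i}$ contains $\varepsilon_i$ and satisfies $r_i(v)<r_i(w)$.

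\paragraph{The model.}
The states are the pairs $(w,j)\in W\times\mathbb Z_d$, and an atom is true at $(w,j)$ if it belongs to $w$. Choose a maximal consistent set $\Gamma_{w,j}$ that contains $\theta_w$ and, if $\varepsilon_j\in w$, also contains $\gamma_j(\theta_{B_{w,j}})$. Take a local $\XX$-game that induces $N^{\Gamma_{w,j}}$, and place it at $(w,j)$ after replacing each outcome $v$ by
\[
\nx_{w,j}(v)=
\begin{cases}
(v,j)&\text{if }v\in B_{w,j},\\
(v,j+1)&\text{otherwise.}
\end{cases}
\]

\paragraph{Each $\psi\in\Sigma$ is true at $(w,j)$ exactly when $\psi\in w$.}
We use induction on $\psi$. The only new case is $\psi=\varepsilon_i$. Let $E$ be a set of states, and let $U=\nx_{w,j}^{-1}[E]$. By Fact~\ref{fact:normal} and the induction hypothesis, $\gamma_i$ holds at $(w,j)$ with $x$ interpreted as $E$ if and only if $\gamma_i(\theta_U)\in\Gamma_{w,j}$. In particular, $\|\varepsilon_i\|\times\mathbb Z_d$ is a fixed point, so it includes the least fixed point $F$.

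Conversely, we show that $(w,j)\in F$ whenever $\varepsilon_i\in w$, by lexicographic induction on the pair $\bigl((i-j)\bmod d,\ r_j(w)\bigr)$. Let $U=\nx_{w,j}^{-1}[F]$. If $j=i$, the induction hypothesis gives $B_{w,i}\subseteq U$. If $j\neq i$, every state $\nx_{w,j}(v)$ has a smaller pair, so $\|\varepsilon_i\|\subseteq U$. In either case, monotonicity gives $\gamma_i(\theta_U)\in\Gamma_{w,j}$. Hence $(w,j)\in F$.

The given formula is therefore satisfied in an $\XX$-model.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The conditions that Chen, Ju, and {\AA}gotnes found for two agents turn out to supply all the coalitional axioms that $\SFCL$ needs. What changes with a third agent is that one must be able to refer to the same action more than once. A single naming rule provides this in all eight classes, and Theorem~\ref{thm:orthodox} shows that finitely many orthodox rules cannot.

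Three limits of the results should be kept in view. First, Theorem~\ref{thm:rep} concerns finite state sets, and its condition is an infinite sequence of tests rather than a finite list of first-order properties. Second, with independence and at least three agents, our models have countably infinite action sets, and we do not claim completeness for games with finitely many actions. Third, Theorem~\ref{thm:orthodox} concerns rules that preserve truth in a model. It leaves open whether $\SFCL$ has a finite calculus of schematic rules, without side conditions, that merely preserve validity.

\begin{thebibliography}{BBEY17}

\bibitem[AHK02]{AHK02}
R.~Alur, T.~A. Henzinger, and O.~Kupferman.
Alternating-time temporal logic.
\emph{Journal of the ACM}, 49(5):672--713, 2002.

\bibitem[BD24]{BD24}
P.~Balbiani and H.~van Ditmarsch.
Towards dynamic distributed knowledge.
In \emph{Advances in Modal Logic}, volume~15. College Publications, 2024.

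\bibitem[BBE19]{BBE19}
J.~van Benthem, N.~Bezhanishvili, and S.~Enqvist.
A new game equivalence, its logic and algebra.
\emph{Journal of Philosophical Logic}, 48:649--684, 2019.

\bibitem[BBEY17]{BBEY17}
J.~van Benthem, N.~Bezhanishvili, S.~Enqvist, and J.~Yu.
Instantial neighbourhood logic.
\emph{Review of Symbolic Logic}, 10(1):116--144, 2017.

\bibitem[CJ{\AA}26a]{CJA26a}
Z.~Chen, F.~Ju, and T.~{\AA}gotnes.
Representation theorems for actual and alpha powers over two-agent general concurrent game frames.
arXiv:2603.04160, 2026.

\bibitem[CJ{\AA}26b]{CJA26b}
Z.~Chen, F.~Ju, and T.~{\AA}gotnes.
Representation theorems for actual and alpha powers over general concurrent game frames without assuming independence of agents.
arXiv:2607.10567, 2026.

\bibitem[CJ{\AA}26c]{CJA26c}
Z.~Chen, F.~Ju, and T.~{\AA}gotnes.
Representation theorems for actual powers over two-agent general concurrent game frames.
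arXiv:2610.15476, 2026.

\bibitem[Cia26]{Cia26}
I.~Ciardelli.
Inquisitive action logic.
arXiv:2606.31866, 2026.

\bibitem[Gab81]{Gab81}
D.~M. Gabbay.
An irreflexivity lemma with applications to axiomatizations of conditions on tense frames.
In \emph{Aspects of Philosophical Logic}, pages 67--89. Reidel, 1981.

\bibitem[Gor26]{Gor26}
V.~Goranko.
Completeness result for two-agent Socially Friendly Coalition Logic, 2026.
Cited here as reported in \cite[Section~1.4]{CJA26a} and \cite[Section~1.4]{CJA26b}.

\bibitem[GE18]{GE18}
V.~Goranko and S.~Enqvist.
Socially friendly and group protecting coalition logics.
In \emph{Proceedings of AAMAS 2018}, pages 372--380, 2018.

\bibitem[GJT13]{GJT13}
V.~Goranko, W.~Jamroga, and P.~Turrini.
Strategic games and truly playable effectivity functions.
\emph{Autonomous Agents and Multi-Agent Systems}, 26(2):288--314, 2013.

\bibitem[HS08]{HS08}
A.~Herzig and F.~Schwarzentruber.
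Properties of logics of individual and group agency.
In \emph{Advances in Modal Logic}, volume~7, pages 133--149. College Publications, 2008.

\bibitem[HH02]{HH02}
R.~Hirsch and I.~Hodkinson.
\emph{Relation Algebras by Games}.
North-Holland, 2002.

\bibitem[LJ26]{LJ26}
Y.~Li and F.~Ju.
Completeness of coalition logics with seriality, independence of agents, or determinism.
2026.

\bibitem[Pau02]{Pau02}
M.~Pauly.
A modal logic for coalitional power in games.
\emph{Journal of Logic and Computation}, 12(1):149--166, 2002.

\bibitem[SV18]{SV18}
L.~Schr\"oder and Y.~Venema.
Completeness of flat coalgebraic fixpoint logics.
\emph{ACM Transactions on Computational Logic}, 19(1), 2018.

\bibitem[Ven98]{Ven98}
Y.~Venema.
Rectangular games.
\emph{Journal of Symbolic Logic}, 63(4):1549--1564, 1998.

\end{thebibliography}

\end{document}
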